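# Optimal size of exact cost-independent formulations for the maximum flow blocker problem with a fixed target flow

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Blocker problem; Interdiction problem; Extended formulations; Fine-grained complexity

## Abstract

The maximum flow blocker problem (FB) asks for a cheapest set of arcs whose removal leaves a maximum flow of at most Φ. Bentoumi, Furini, Mahjoub and Martin gave a compact model with $O(m)$ inequalities and $O(m)$ binary variables, where $m$ is the number of arcs. For every fixed Φ ≥ 1, we determine how far these two numbers can be improved by exact formulations whose constraints do not depend on the blocker costs. With $b\le \Phi\log_2 m$ binary variables, $O(m^{\Phi+1}/2^b)$ inequalities suffice. We prove unconditionally that $m^{\Phi+1-o(1)}/2^b$ are necessary in the worst case, even with unit capacities. The same exponent conditionally governs the running time. A deterministic algorithm with a smaller exponent, and polynomial dependence on the bit length of the costs, would beat exhaustive search exponentially for the satisfiability of general Boolean circuits. This would refute the Strong Exponential Time Hypothesis. The time bound carries over to maximum flow interdiction, including the problem of finding a single most vital arc.

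## 1. Introduction

Consider a directed network $N=(V,A)$ with $m$ arcs, a source $s$, a destination $t$, and a positive integer capacity $c_a$ on every arc. For $U\subseteq V$ with $s\in U$ and $t\notin U$, the cut $\delta(U)$ consists of the arcs leaving $U$.

Let Φ ≥ 1 be an integer, the *target flow*. A *blocker policy* $x\in\{0,1\}^m$ is *feasible* if deleting the arcs with $x_a=1$ leaves a maximum flow of at most Φ. Equivalently, the non-blocked arcs of some cut have total capacity at most Φ. Given positive integer costs $r$, the *maximum flow blocker problem* (FB) asks for the minimum $\zeta(r)$ of $r\cdot x$ over feasible policies.

Bentoumi et al. (2025) proposed four integer linear programming models for the FB. Three have exponentially many constraints. The fourth, called c-ILP, performed best in their experiments. It minimizes $r\cdot x$ over binary vectors $x,\mu,\gamma$ subject to

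$$\sum_{a\in A}c_a\mu_a\le\Phi,\qquad \mu_{uv}+x_{uv}+\gamma_u-\gamma_v\ge0\quad((u,v)\in A),\qquad \gamma_t-\gamma_s\ge1. \tag{1}$$

In all four models the costs occur only in the objective. We study the whole class of models with this property.

A *formulation* for $(N,c,\Phi)$ is a system of linear equations and σ linear inequalities in $x$ and any auxiliary variables. Some $b$ of its variables are restricted to $\{0,1\}$, and the others are continuous. The formulation is *exact* if

- (E1) every feasible policy extends to a solution of the system, and
- (E2) every solution satisfies $r\cdot x\ge\zeta(r)$ for every positive integer vector $r$.

The coefficients may depend on $N$, $c$ and Φ in any way. Applying (E2) to $kr+\mathbf 1$ and letting $k\to\infty$ shows that it also holds for nonnegative integer costs.

Throughout the paper Φ is fixed, and hidden constants may depend on it. We write $L$ for the largest bit length of a cost.

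### 1.1. An illustration

Let Φ = 1. Join $s$ to a vertex $v$ by two arcs of capacity 1 and cost 2, and join $v$ to $t$ by one arc of capacity 2 and cost 1. Then $\zeta(r)=1$. The LP relaxation of (1) has a solution of value 1/2: set $\gamma_v=x_{vt}=1/2$ and put $\mu=1/2$ on the first two arcs.

This gap disappears if we enumerate the arc that survives in the cut and solve a minimum cut problem for each choice. In general there are $O(m^\Phi)$ choices, each giving a linear program of size $O(m)$. We show that neither factor of this product can be polynomially reduced.

### 1.2. Related problems and literature review

The *maximum flow interdiction problem* (FI) minimizes the remaining flow under a budget on removals (Wollmer, 1964; Wood, 1993). Bentoumi et al. (2025) showed that exchanging costs and capacities converts the FB into the FI. Altner et al. (2010) proved large integrality gaps for particular relaxations of the FI, and Chestnut and Zenklusen (2017) studied its approximability.

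Wood's hardness reduction turns the search for a $k$-clique into an instance with target flow $k$. It cannot give an exponent above Φ/2, because for $k\ge 2$ the $k$-cliques of a graph with $m$ edges can be listed in time $O(m^{k/2})$. A single most vital arc can be found with $O(|V|)$ maximum flow computations. See Ausiello et al. (2019) for undirected networks and Baswana and Bhanja (2024) for directed ones.

The closest time lower bounds we know are those of Krauthgamer and Trabelsi (2018). They concern maximum flows between many pairs of terminals and assume the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001). Abboud et al. (2016) derived quadratic lower bounds for string problems from the satisfiability of branching programs.

Lower bounds for arbitrary linear formulations go back to Yannakakis (1991) and Fiorini et al. (2015). Cevallos et al. (2018) bounded the number of integer variables in small formulations. Gajarský et al. (2018) showed that the exponent must grow with $k$ for the polytope of $k$-element independent sets. Kwan et al. (2022) constructed matrices of small rank whose nonnegative rank is almost as large as possible, a phenomenon that we also exploit.

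Our proofs borrow three further ideas:

- We count disjoint pairs with a lemma of Kaibel and Weltge (2015).
- We simulate circuits with geometrically scaled weights, in the spirit of Goldschlager et al. (1982).
- Our selection device extends the Reed–Solomon construction and covering argument of Karthik and Manurangsi (2020) from two groups to Φ groups. Bukh et al. (2021) built related devices for set intersection.

### 1.3. Contributions and outline of the paper

Section 2 uses standard techniques to obtain exact formulations with $2^b\sigma=O(m^{\Phi+1})$ and an algorithm with running time $m^{\Phi+1+o(1)}L^{O(1)}$. Our contribution consists of the two matching lower bounds.

Section 3 constructs unit-capacity networks in which the Φ surviving arcs select almost $\Phi\log_2m$ bits, and the rest of the cut evaluates a circuit on these bits. Section 4 deduces that exact formulations need $2^b(\sigma+1)\ge m^{\Phi+1-o(1)}$ in the worst case. Section 5 shows that, under SETH, the exponent Φ + 1 is optimal for deterministic algorithms polynomial in $L$. To our knowledge, neither bound was known for any Φ ≥ 1.

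## 2. Formulations with few binary variables

In this section we replace the binary variables of (1) by a logarithmic encoding of the surviving arcs, following Vielma and Nemhauser (2011).

Let $A_0=A\cup\{0\}$, where 0 is a dummy element of capacity zero. Put $\ell=\lceil\log_2(m+1)\rceil$ and choose distinct codes $\mathrm{bin}(a)\in\{0,1\}^\ell$ for $a\in A_0$. Consider the system

$$\sum_{a\in A_0}\mu^j_a=1,\qquad \sum_{a\in A_0}\mathrm{bin}(a)\,\mu^j_a=\beta^j\qquad(j=1,\dots,\Phi), \tag{2a}$$

$$\sum_j\sum_{a\in A}c_a\mu^j_a\le\Phi,\qquad \gamma_s=0,\qquad\gamma_t=1, \tag{2b}$$

$$\sum_j\mu^j_{uv}+x_{uv}+\gamma_u-\gamma_v\ge0\qquad((u,v)\in A). \tag{2c}$$

All variables lie in $[0,1]$, and only the vectors $\beta^j$ are binary.

**Proposition 1.** *For every integer $0\le b\le\Phi\ell$, there is an exact formulation with $b$ binary variables and $O(m^{\Phi+1}/2^b)$ inequalities. Moreover, $\zeta(r)$ can be computed in time $m^{\Phi+1+o(1)}L^{O(1)}$.*

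**Proof.** We first show that (2) is exact. A feasible policy has a cut $\delta(U)$ whose non-blocked arcs have capacity at most Φ. There are at most Φ such arcs. List them in the vectors $\mu^j$, padding with the dummy element, and let γ be the indicator of $V\setminus U$. This proves (E1).

In any solution each $\mu^j$ is a unit vector, since a vertex of the cube is not a convex combination of other vertices. The listed arcs form a set $R$ of capacity at most Φ. Draw τ uniformly from $(0,1)$ and block $\delta(\{v:\gamma_v<\tau\})\setminus R$. This policy is feasible, and by (2c) it blocks each arc $a$ with probability at most $x_a$. This proves (E2).

Now fix $\Phi\ell-b$ of the binary variables in all possible ways and relax the others. This gives $O(m^\Phi/2^b)$ polytopes with $O(m)$ inequalities each. The convex hull of a union of polytopes has an extended formulation whose size is linear in their total size (Balas, 1998). Take this formulation and declare the remaining $b$ variables binary. Every solution is a convex combination of points that agree on these $b$ variables, hence of solutions of (2). Exactness is therefore preserved.

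For the algorithm, enumerate the sets $R$ of capacity at most Φ and compute a minimum cut of $N-R$ with weights $r$. Each computation takes deterministic time $m^{1+o(1)}L^{O(1)}$, by van den Brand et al. (2023) and capacity scaling. □

## 3. Networks that evaluate circuits

In this section we construct the networks used in both lower bounds. We first translate the FB into the minimization of a quadratic polynomial, and then design that polynomial.

### 3.1. From cut polynomials to FB instances

Let Ω be a finite set, and let $C\subseteq\Omega$ be a set of at least Φ *candidates*. A labeling $z\in\{0,1\}^\Omega$ is *admissible* if exactly Φ candidates have label 1. We call these candidates *selected*.

Let $D$ be a set of ordered pairs of distinct elements of Ω. A *cut polynomial with pattern $D$* is a function

$$E(z)=w_0+\sum_{v\in\Omega\setminus C}w_vz_v+\sum_{(u,v)\in D}w_{uv}z_u(1-z_v)$$

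with integer coefficients and $w_{uv}\ge0$.

**Proposition 2.** *Given $(\Omega,C,D)$, one can construct a unit-capacity network with $O(|\Omega|+|D|)$ arcs, and a feasible policy $x(z)$ for each admissible $z$, with the following property. For every cut polynomial $E$ with pattern $D$, one can compute nonnegative integer costs $r$ and an integer $K$ such that*

$$r\cdot x(z)=K+E(z)\ \text{ for all admissible }z,\qquad \zeta(r)=K+\min_{z\text{ admissible}}E(z).$$

*No cost exceeds $5(1+w)$, where $w$ is the sum of the absolute values of the coefficients.*

**Proof.** The vertex set is $\Omega\cup\{s,t\}$. The *ordinary* arcs are:

- each $(u,v)\in D$, with cost $w_{uv}$;
- for each $v\in\Omega\setminus C$, an arc $(v,t)$ with cost $\max(w_v,0)$ and an arc $(s,v)$ with cost $\max(-w_v,0)$.

Put $U_z=\{s\}\cup\{v:z_v=1\}$. The ordinary arcs of $\delta(U_z)$ cost $K_0+E(z)$, for a constant $K_0$.

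Let $W$ be one more than the total cost of the ordinary arcs. Give each candidate $a$ two parallel arcs $(s,a)$ of cost $2W$ and one arc $(a,t)$ of cost $5W$. Parallel arcs can be subdivided without changing the optimum.

Since all capacities are 1, $\zeta(r)$ is the minimum over all labelings of $\mathrm{val}(z)$, the cost of $\delta(U_z)$ without its Φ most expensive arcs. Put $K_1=4W(|C|-\Phi)$. If $j$ candidates have label 1, the non-ordinary arcs of the cut cost $4W|C|+jW$. There are three cases.

- If $j=\Phi$, the omitted arcs are the Φ arcs $(a,t)$. Hence $\mathrm{val}(z)=K_1+K_0+E(z)<K_1+W$.
- If $j>\Phi$, the omitted arcs cost $5W\Phi$. Hence $\mathrm{val}(z)\ge K_1+(j-\Phi)W$.
- If $j<\Phi$, they cost at most $5Wj+2W(\Phi-j)$. Hence $\mathrm{val}(z)\ge K_1+2(\Phi-j)W$.

Thus the minimum is attained at an admissible labeling. Take $K=K_0+K_1$, and let $x(z)$ block all of $\delta(U_z)$ except the arcs $(a,t)$ of the selected candidates. Neither the network nor $x(z)$ depends on the coefficients of $E$. □

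### 3.2. Selecting one candidate from each group

We want the selected candidates to supply Φ separate blocks of input bits, so we must force one selection from each of Φ groups. A cut polynomial can reward a pair of selections but cannot penalize it. Rewarding every pair from different groups would take quadratically many arcs and halve the final exponent. We instead let candidates share points of a small plane.

Fix an integer $d\ge2$. From now on, hidden constants may also depend on $d$. Let $p>\max(\Phi,d)$ be a prime. Let $\mathcal P$ be the additive group of polynomials over $\mathbb F_p$ of degree less than $d$, and put $\nu=|\mathcal P|=p^d$.

The candidates are the pairs $(j,f)$ with $1\le j\le\Phi$ and $f\in\mathcal P$. Candidate $(j,f)$ belongs to group $j$ and covers the curve

$$\Gamma(j,f)=\{(\xi,\ j\xi^d+f(\xi)):\xi\in\mathbb F_p\}.$$

Put $\kappa=\binom\Phi2$ and $\theta=\Phi p-d\kappa$. A tuple $\mathbf f=(f_1,\dots,f_\Phi)$ is *tight* if the candidates $(j,f_j)$ together cover exactly θ points. Let $\mathcal T$ be the set of tight tuples.

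**Proposition 3.** *Any Φ distinct candidates cover at least θ points, with equality only if they belong to distinct groups. For all sufficiently large $p$,*

$$|\mathcal T|\ge\rho\,\nu^\Phi,\qquad\text{where }\rho=\tfrac12(d!)^{-\kappa}.$$

**Proof.** The curves of two distinct candidates meet in at most $d$ points, and in at most $d-1$ points if the candidates belong to the same group. The size of the union is at least $\Phi p$ minus the sum of the pairwise intersections. This proves the first assertion.

For $i<j$ and $q\in\mathcal P$, let $\iota_{ij}(q)=1$ if $(i-j)X^d+q$ has $d$ distinct roots in $\mathbb F_p$, and let $\iota_{ij}(q)=0$ otherwise. The curves of $(i,f_i)$ and $(j,f_j)$ meet in $d$ points exactly when $\iota_{ij}(f_i-f_j)=1$.

We estimate the Fourier coefficients of $\iota_{ij}$. For $\xi\in\mathbb F_p^d$, put

$$q_\xi=(i-j)\Big(\prod_{l=1}^d(X-\xi_l)-X^d\Big)\in\mathcal P.$$

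Then $d!\,\iota_{ij}(q)$ counts the vectors ξ with distinct entries and $q_\xi=q$. Hence, for every character χ of $\mathcal P$,

$$\big|\,\mathbb E_q[d!\,\iota_{ij}(q)\chi(q)]-\mathbb E_\xi[\chi(q_\xi)]\,\big|\le\tbinom d2/p.$$

If χ is trivial, the second expectation equals 1. Otherwise

$$\chi(q_\xi)=\omega^{\sum_{l=1}^d\lambda_le_l(\xi)},$$

where ω is a primitive $p$-th root of unity, the $e_l$ are the elementary symmetric polynomials, and the $\lambda_l\in\mathbb F_p$ are not all zero. The exponent is affine in $\xi_1$, with slope $\sum_l\lambda_le_{l-1}(\xi_2,\dots,\xi_d)$. This slope is a nonzero polynomial of degree at most $d-1$, so it vanishes with probability at most $(d-1)/p$. Whenever it does not vanish, the average over $\xi_1$ is zero.

It follows that every Fourier coefficient of $\iota_{ij}-1/d!$ has modulus at most $d^2/p$. By Parseval's identity and the Cauchy–Schwarz inequality, all functions $u,v:\mathcal P\to[0,1]$ satisfy

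$$\big|\,\mathbb E_{f,f'}[(\iota_{ij}(f-f')-1/d!)\,u(f)v(f')]\,\big|\le d^2/p. \tag{3}$$

Now choose $\mathbf f$ uniformly. In $\mathbb E\prod_{i<j}\iota_{ij}(f_i-f_j)$, replace the factors by $1/d!$ one at a time. When the factor $(i,j)$ is replaced, fix all components other than $f_i$ and $f_j$. The other factors then form a product $u(f_i)v(f_j)$, so (3) applies. Thus all pairs of curves meet in $d$ points with probability at least $(d!)^{-\kappa}-\kappa d^2/p$.

Three given curves meet above a given abscissa with probability $p^{-2}$. So some point lies on three curves with probability at most $\Phi^3/p$. A tuple with $d$ points in every pairwise intersection and no triple point is tight. Therefore

$$|\mathcal T|/\nu^\Phi\ge(d!)^{-\kappa}-(\kappa d^2+\Phi^3)/p,$$

which is at least ρ for large $p$. □

We assume from now on that $p$ is large enough for Proposition 3.

### 3.3. Evaluating a circuit on the selection

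A *circuit on $\mathbf f$* has two kinds of wires. An *input* is an arbitrary Boolean function of a single component $f_j$. A *gate* is the conjunction of two earlier wires, each possibly negated.

Let Ω consist of the candidates, the points of $\mathbb F_p^2$, two elements $g,\bar g$ for every wire $g$, and any number of *free* elements. Negating a wire exchanges its two elements. A labeling is *consistent* if, for some $\mathbf f\in\mathcal T$,

- the selected candidates are exactly the $(j,f_j)$;
- the points with label 1 are exactly those they cover;
- for every wire $g$, the label $z_g$ is its value on $\mathbf f$, and $z_{\bar g}=1-z_g$.

Free elements may have arbitrary labels.

**Proposition 4.** *For a circuit with $n_0$ inputs, $S_0$ gates and depth $h$, there is a pattern $D_0$ of size $O(\nu(p+n_0)+S_0)$ with the following property. For every cut polynomial $G$ with pattern $D$, one can construct a cut polynomial $E$ with pattern $D\cup D_0$ such that*

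1. *$E=G$ on consistent labelings, and*
2. *every minimizer of $E$ among admissible labelings is consistent.*

*The coefficients of $E$ have $O((h+1)\log(|\Omega|+|D_0|+w))$ bits, where $w$ is the sum of the absolute values of the coefficients of $G$.*

**Proof.** We define penalties in layers. The first layer is

$$E_0=2\sum_{a\in C}\sum_{P\in\Gamma(a)}z_a(1-z_P)+\sum_{P\in\mathbb F_p^2}z_P-\theta.$$

A point covered by a selected candidate contributes 1 if its label is 1, and at least 2 otherwise. Any other point contributes its label. By Proposition 3, $E_0\ge0$ on admissible labelings, with equality exactly when the first two conditions of consistency hold.

An input $g=\varphi(f_j)$ receives the penalty

$$2\sum_{f:\varphi(f)=1}z_{(j,f)}(1-z_g)+2\sum_{f:\varphi(f)=0}z_{(j,f)}(1-z_{\bar g})+z_g+z_{\bar g}-1.$$

Suppose that $E_0=0$. The penalty equals $(1-z_g)+z_{\bar g}$ if $\varphi(f_j)=1$, and $z_g+(1-z_{\bar g})$ otherwise. So it is nonnegative and vanishes exactly on the correct labels. Let $E_1$ be the sum of the input penalties.

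A gate $g=u\wedge v$ receives the sum of the two penalties

$$2z_g(1-z_u)+2z_g(1-z_v)+z_u(1-z_{\bar v})-z_g,$$

$$2z_{\bar u}(1-z_{\bar g})+2z_{\bar v}(1-z_{\bar g})+z_u(1-z_{\bar v})+z_{\bar g}-1.$$

Terms of the form $z_u(1-z_u)$ vanish and are dropped. Suppose that $u,\bar u,v,\bar v$ are labeled correctly.

- If the gate is true, the penalties equal $1-z_g$ and $z_{\bar g}$.
- If it is false, they are positive multiples of $z_g$ and $1-z_{\bar g}$.

Again the sum is nonnegative and vanishes exactly on the correct labels. For $1\le i\le h$, let $E_{i+1}$ be the sum of the penalties of the gates at depth $i$.

Let $D_0$ contain the pairs used in these penalties. There are $\Phi\nu p$ in $E_0$, ν for each input and at most five for each gate. Choose an integer $B=O(|\Omega|+|D_0|+w)$ that bounds $|G|$ and every $|E_i|$. Put $\Lambda=2B+1$ and

$$E=G+\sum_{i=0}^{h+1}\Lambda^{h+2-i}E_i.$$

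On consistent labelings, which exist by Proposition 3, we have $E=G\le B$. On any other admissible labeling some layer is nonzero, and the first such layer $E_i$ is at least 1. With $k=h+2-i\ge1$, this gives

$$E\ge\Lambda^k-B(\Lambda^{k-1}+\dots+1)=(\Lambda^k+1)/2>B.\qquad\square$$

## 4. A lower bound on the size of exact formulations

In this section we prove the main result. The selection of Section 3.2 supplies a factor $\nu^\Phi$, and the free elements supply one more factor ν. We first recall a counting lemma, together with its short proof.

**Proposition 5** (Kaibel & Weltge, 2015). *Let $\mathcal A$ and $\mathcal B$ be families of subsets of a finite set $I$, with $|J\cap T|\ne1$ for all $J\in\mathcal A$ and $T\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^{|I|}$ disjoint pairs.*

**Proof.** We use induction on $|I|$, the empty case being clear. Fix $e\in I$. Let $\mathcal A_0$ contain the members of $\mathcal A$ that avoid $e$, and let $\mathcal A'=\{J\setminus\{e\}:J\in\mathcal A\}$. Define $\mathcal B_0$ and $\mathcal B'$ likewise. Both $\mathcal A'\times\mathcal B_0$ and $\mathcal A_0\times\mathcal B'$ satisfy the hypothesis on $I\setminus\{e\}$.

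A disjoint pair $(J,T)$ on $I\setminus\{e\}$ has three disjoint extensions: $(J,T)$, $(J\cup\{e\},T)$ and $(J,T\cup\{e\})$. The last two cannot both lie in $\mathcal A\times\mathcal B$. If one extension lies there, then $(J,T)$ belongs to one of the two smaller products. If two do, then $(J,T)\in\mathcal A_0\times\mathcal B_0$, so it belongs to both. The total is therefore at most $2\cdot2^{|I|-1}$. □

**Proposition 6.** *Fix Φ ≥ 1 and ε > 0. For every sufficiently large $m$, there is a unit-capacity network with at most $m$ arcs on which every exact formulation with σ inequalities and $b$ binary variables satisfies*

$$2^b(\sigma+1)\ge m^{\Phi+1-\varepsilon}.$$

**Proof.** *The network.* Let $I=\{1,\dots,\Phi\}\times\{0,\dots,d-1\}\times\mathbb F_p$. Encode a tuple by the set

$$T(\mathbf f)=\{(j,l,\xi):\text{the coefficient of }X^l\text{ in }f_j\text{ is }\xi\}.$$

This encoding is injective, and $|T(\mathbf f)|=\Phi d$.

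For each $\alpha\in I$, take an input $u_\alpha$ testing whether $\alpha\in T(\mathbf f)$. For each unordered pair of distinct $\alpha,\alpha'\in I$, take the gate $g_{\alpha\alpha'}=u_\alpha\wedge u_{\alpha'}$. Add free elements $o_1,\dots,o_\nu$. Let $D$ contain all pairs $(o_i,u_\alpha)$ and $(o_i,\bar g_{\alpha\alpha'})$.

Apply Proposition 2 to the pattern $D\cup D_0$. Since $|I|=O(p)$, the resulting network has $O(\nu p^2)=O(p^{d+2})$ arcs.

*The costs.* For $1\le i\le\nu$ and $J\subseteq I$, define the cut polynomial

$$G_{i,J}=(1-|J|)z_{o_i}+\sum_{\alpha\in J}z_{o_i}(1-z_{u_\alpha})+2\sum_{\{\alpha,\alpha'\}\subseteq J}z_{o_i}(1-z_{\bar g_{\alpha\alpha'}}).$$

On a consistent labeling with $k=|J\cap T(\mathbf f)|$, its value is

$$z_{o_i}\big(1-|J|+(|J|-k)+k(k-1)\big)=z_{o_i}(k-1)^2.$$

Its minimum over consistent labelings is therefore zero. Propositions 4 and 2 turn it into a cost vector $r^{i,J}$ on our fixed network.

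*The policies.* For $1\le i'\le\nu$ and $\mathbf f\in\mathcal T$, take the consistent labeling for $\mathbf f$ in which $o_{i'}$ is the only free element with label 1. Call its policy $x^{i',\mathbf f}$. The matrix of excess costs is

$$M_{(i,J),(i',\mathbf f)}:=r^{i,J}\cdot x^{i',\mathbf f}-\zeta(r^{i,J})=\begin{cases}(|J\cap T(\mathbf f)|-1)^2,&i=i',\\0,&i\ne i'.\end{cases} \tag{4}$$

*The count.* A *rectangle* is a product of a set of rows and a set of columns. Following Yannakakis (1991), we use an exact formulation to cover the positive entries of $M$ by rectangles.

By (E1), each policy $x^{i',\mathbf f}$ extends to a solution. Choose one extension for each column, and divide the columns into at most $2^b$ classes according to the values of the binary variables.

Fix a class. Substituting its binary values leaves a nonempty polyhedron. By (E2), the function $r^{i,J}\cdot x-\zeta(r^{i,J})$ is nonnegative on this polyhedron. By Farkas' lemma, it equals there a nonnegative constant plus a nonnegative combination of the slacks of the σ inequalities. The multipliers depend on the row, and the slacks depend on the column. Thus the columns of this class form a sum of $\sigma+1$ nonnegative matrices of rank at most one.

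Consequently, the positive entries of $M$ are covered by at most $2^b(\sigma+1)$ rectangles containing no zero entry. By (4), each nonempty such rectangle lies in a single block $i=i'$ and has no pair with $|J\cap T(\mathbf f)|=1$. By Proposition 5, it has at most $2^{|I|}$ entries with $J\cap T(\mathbf f)=\emptyset$.

The diagonal blocks contain $\nu|\mathcal T|2^{|I|-\Phi d}$ such entries, all equal to 1. Hence

$$2^b(\sigma+1)\ge2^{-\Phi d}\nu|\mathcal T|\ge2^{-\Phi d}\rho\,p^{d(\Phi+1)}.$$

Choose $d$ with $(\Phi+1)d/(d+2)>\Phi+1-\varepsilon$. By Bertrand's postulate, there is a prime $p=\Theta(m^{1/(d+2)})$ for which the network has at most $m$ arcs. The claim follows for large $m$. □

Together with Proposition 1, this determines both ends of the trade-off.

**Corollary 1.** *Fix Φ ≥ 1. The following hold in the worst case over networks with at most $m$ arcs.*

1. *The smallest exact formulation without binary variables has $m^{\Phi+1-o(1)}$ inequalities.*
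2. *An exact formulation with $m^{1+o(1)}$ inequalities needs $(\Phi-o(1))\log_2m$ binary variables, and $\Phi\lceil\log_2(m+1)\rceil$ suffice.*

## 5. Running time lower bounds for the FB and the FI

Proposition 6 does not constrain methods that inspect the costs, such as Branch-and-Cut. In this section we obtain a conditional bound for them. We use the standard technique of splitting the variables of a satisfiability instance into blocks. The surviving arcs choose Φ blocks, and the cut evaluates all values of one further block simultaneously.

**Proposition 7.** *Fix Φ ≥ 1 and ε > 0. Suppose that a deterministic algorithm decides whether $\zeta(r)$ is below a given integer, on unit-capacity networks, in time $m^{\Phi+1-\varepsilon}L^{O(1)}$. Then, for some δ > 0, the satisfiability of Boolean circuits with $n$ inputs and $S\ge n$ gates of fan-in two can be decided deterministically in time $2^{(1-\delta)n}S^{O(1)}$.*

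**Proof.** We may assume that $n=(\Phi+1)n'$ is large and that the circuit uses only conjunctions and negations. Split its inputs into Φ + 1 blocks of $n'$ bits. For a constant $d$ to be fixed later, choose a prime $p$ with $2^{n'}\le\nu=p^d\le4^d2^{n'}$. Define a surjection $\pi:\mathcal P\to\{0,1\}^{n'}$ by reading the coefficients as a number in base $p$ and reducing modulo $2^{n'}$.

*Covering all tuples.* We cover $\mathcal P^\Phi$ by $O(\log\nu)$ translates $\mathcal T+\mathbf f'$. If $Y$ is the set still uncovered, a uniformly random translate covers at least $\rho|Y|$ of its elements in expectation.

We find such a translate by fixing the $\Phi d$ coordinates of $\mathbf f'$ one at a time, without decreasing the conditional expectation. When the first $i$ coordinates are fixed to $\eta\in\mathbb F_p^i$, this expectation is

$$p^{-(\Phi d-i)}\sum_{\alpha\in\mathbb F_p^i}|\mathcal T_\alpha|\,|Y_{\alpha+\eta}|,$$

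where a subscript restricts a set to its elements with the given prefix. Listing $\mathcal T$ and finding all the translates thus takes time $\nu^\Phi p\,n^{O(1)}$.

*One FB instance per translate.* Given $\mathbf f'$, take as inputs the bits of $\pi(f_j+f'_j)$ for $1\le j\le\Phi$, together with a constant. Attach $2^{n'}$ copies of the given circuit. All copies read their first Φ blocks from these inputs, and each has a different fixed value for the last block.

Let $G$ be minus the sum of the labels of the outputs. Its minimum over consistent labelings is negative exactly when some satisfying assignment has its first Φ blocks represented by a tuple of $\mathcal T+\mathbf f'$.

By Propositions 4 and 2, this condition is equivalent to $\zeta(r)<K$ on a unit-capacity network with $m=O(\nu^{1+1/d}S)$ arcs and $L=S^{O(1)}$. To make all costs positive, replace $r$ by $(m+1)r+\mathbf 1$ and $K$ by $(m+1)K$. This does not change the answer.

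The given circuit is satisfiable if and only if one of these instances has a positive answer. The total time is

$$\big(\nu^{(1+1/d)(\Phi+1-\varepsilon)}+\nu^{\Phi+1/d}\big)S^{O(1)}.$$

For large $d$, both exponents are smaller than Φ + 1. Since $\nu^{\Phi+1}=O(2^n)$, the claim follows. □

SETH asserts that for every δ > 0 there is a $k$ for which $k$-SAT cannot be solved in time $O(2^{(1-\delta)n})$. The conclusion of Proposition 7 contradicts it.

That conclusion would also imply NEXP ⊄ P/poly. Williams (2013) proved that this separation follows from a deterministic $2^n/n^{\omega(1)}$-time satisfiability algorithm for circuits of every polynomial size.

We finally transfer the bound to the FI and to the resilience question that motivates the FB in Bentoumi et al. (2025).

**Corollary 2.** *Assume SETH, and fix an integer $k\ge1$ and ε > 0. None of the following problems has a deterministic algorithm running in time $m^{k+1-\varepsilon}L^{O(1)}$, where $L$ now bounds the bit length of all input numbers:*

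1. *the FB with unit capacities and target flow $k$;*
2. *the FI with unit interdiction costs and budget $k$, that is, finding the $k$ most vital arcs;*
3. *deciding whether a flow of a prescribed value survives every failure of $k$ arcs.*

**Proof.** The first item follows from Proposition 7. For the others, use the exchange of costs and capacities of Bentoumi et al. (2025). With unit capacities and Φ = $k$, the value $\zeta(r)$ is the minimum over cuts of their cost without their $k$ most expensive arcs. This is also the smallest maximum flow obtainable by deleting at most $k$ arcs from the network with capacities $r$. Thus a solution of either problem, followed by at most one maximum flow computation, decides whether $\zeta(r)<K$. □

In particular, under SETH, an algorithm of this kind needs time $m^{2-o(1)}$ to find one most vital arc, although a maximum flow can be computed in almost linear time.

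## 6. Conclusion

For every fixed target flow, we determined the worst-case trade-off between binary variables and inequalities in exact cost-independent formulations of the FB, up to a factor $m^{o(1)}$. The compact model can be reduced to about $\Phi\log_2m$ binary variables while keeping linearly many inequalities. Below that number, each binary variable saved essentially doubles the number of inequalities. Under SETH, enumerating the surviving arcs also has the optimal exponent among deterministic algorithms polynomial in the bit length.

Three questions remain open. Our networks are sparse, so the best bounds in terms of the number of vertices are not determined. Our formulations use binary rather than general integer variables. Finally, the reduction of Section 5 uses large costs and does not exclude faster pseudo-polynomial algorithms.
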